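\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rms}[1]{\Vert #1\Vert_{L^2}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A speed limit for autoregressive proposals on non-Gaussian targets,\\ and an example that approaches it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the efficiency of MCMC methods that move only by Gaussian autoregressive proposals, whose coefficients depend on the state only through discrete decisions such as accept or reject. The decision rule is arbitrary and reversibility is not assumed, so momentum, higher-order autoregression and multiple proposals are all included.

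Consider a smooth, well-conditioned target on $\R^d$. Let $J$ be its Fisher information matrix minus its inverse covariance, and suppose that $J$ is uniformly positive definite. In equilibrium, if the total move is small and its drift is of lower order, then its expected squared length in the metric $J$ is at most $8+\mathrm{o}(1)$ times the entropy of the decisions. A multiple-try version of the pCN algorithm shows that $8$ cannot be lowered. On i.i.d.\ product targets it follows that, at any fixed lag as $d\to\infty$, no such method with one accept/reject decision per iteration exceeds the mean squared displacement of tuned pCN by more than a factor $4.2$.

Two further bounds allow arbitrary matrices and moves of any size. For the targets above, convergence from any fixed state takes $\Omega(d)$ binary decisions. For i.i.d.\ non-Gaussian product targets that satisfy Talagrand's inequality, the equilibrium mean squared displacement after $n$ binary decisions is $\mathcal{O}(n)$, uniformly in $n$ and $d$, up to a signed permutation of coordinates determined by the decisions.
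\end{abstract}

\section{Introduction}

We study algorithms that sample a distribution $\pi$ on $\R^d$ by means of stochastic AR(1) proposals
\begin{equation}\label{eq:ar}
 y=Gx+g+\nu,\qquad \nu\sim\normal(0,\Sigma),
\end{equation}
where $x$ is the current state and $G$, $g$ and $\Sigma$ do not depend on $x$. Random-walk Metropolis (RWM), the simplified Langevin algorithm (SLA) \cite{BRS} and the preconditioned Crank--Nicolson algorithm (pCN) \cite{CRSW} all have this form.

Norton and Fox \cite{NF} gave a common analysis of Metropolis--Hastings (MH) algorithms with such proposals for targets
\begin{equation}\label{eq:target}
 \pi(x)\propto\exp\left(-\tfrac12x^TAx+b^Tx-\phi_d(x)\right).
\end{equation}
When $A$ is well conditioned they find, for example, that $L$ steps of SLA followed by one accept/reject decision give a squared jump of order $L^{2/3}d^{-1/3}$ per coordinate. For RWM the order is $d^{-1}$ \cite{RGG}. Their assumptions make $\phi_d(y)-\phi_d(x)$ vanish as $d\to\infty$. They ask whether the techniques that accelerate autoregressive sampling of Gaussians \cite{FP} can also accelerate sampling of non-Gaussian targets \cite{NF15}, and they cite experiments in which little was gained. We examine how far such techniques can go when the target is non-Gaussian in every direction, as happens when $\phi_d$ has a non-quadratic term for each coordinate.

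Several obstructions are known for reversible chains. The closest to our work is due to Caracciolo, Pelissetto and Sokal \cite{CPS}. If an MH proposal is reversible for a reference measure, they bound the autocorrelation time below by a multiple of the variance of the log density of $\pi$ relative to that measure. For a non-Gaussian product and a Gaussian reference this is of order $d$. Pozza and Zanella \cite{PZ} bound the spectral gap of reversible algorithms with many proposals, and show that for common proposals and log-concave targets the gain is at most polylogarithmic in their number. Lower bounds for particular algorithms, and bounds in terms of rejection probabilities, appear in \cite{LST,BJ}.

A bound on reversible chains leaves room for acceleration. A non-reversible chain with memory can align its successive jumps, travel a distance of order $n$ in $n$ steps, and so reduce a mixing time to its square root \cite{DHN,CLP}. Persistent momentum \cite{Hor}, persistent acceptance variables \cite{Neal} and guided versions of pCN \cite{KS} are designed with this aim, and for gradient-based proposals a square-root gain in the condition number has been proved \cite{BR}. One might therefore hope that autoregressive proposals with memory could reduce $d$ iterations to $\sqrt d$.

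We show that they cannot. After any number of iterations the state is an affine function of the initial state and of Gaussian noise, and the record $s$ of the decisions selects which affine function. Adding noise makes the state more Gaussian. Only the decisions can undo this, and the amount that they can undo is limited by their entropy $H(s)$.

We measure the distance from a Gaussian by the matrix
\[
 J=\E_\pi[-\nabla^2\log\pi]-\operatorname{Cov}(\pi)^{-1}.
\]
Our main result, Theorem \ref{thm:small}, concerns targets that satisfy the regularity conditions in Assumption \ref{ass} and have $J$ bounded below. In equilibrium it gives
\begin{equation}\label{eq:main}
 \E[(x_n-x_0)^TJ(x_n-x_0)]\le(8+\mathrm{o}(1))\,H(s),
\end{equation}
provided that the accumulated move is small and has a drift of lower order, in the sense of \eqref{eq:small}. Theorem \ref{thm:mtm} shows that $8$ is the best constant. For $n$ accept/reject decisions, $8H(s)\le5.55n$, while tuned pCN achieves about $1.326n$ on product targets when $n$ is fixed and $d\to\infty$.

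We then remove all restrictions on the matrices, at the price of unspecified constants. Under Assumption \ref{ass}, Theorem \ref{thm:mix} shows that convergence from any fixed state takes at least a constant times $(\tr J)^2/d$ binary decisions. For non-Gaussian i.i.d.\ products satisfying Talagrand's inequality, Theorem \ref{thm:prod} bounds the mean squared displacement by a constant times $H(s)$ at every lag, up to symmetries of the target. We are not aware of earlier bounds of these kinds that hold without reversibility, or of the sharp constant in \eqref{eq:main} even for reversible chains.

The ingredients have a history. Bounding the bias of a selection by the information it uses is familiar from \cite{RZ}, and our argument parallels the second law of thermodynamics with feedback \cite{SU}. When $H(s)=0$, Theorem \ref{thm:prod} reduces to a classical characterisation of the Gaussian of P\'olya and Darmois--Skitovich type, see \cite{KLR}. The algorithm that approaches the bound is multiple-try Metropolis \cite{LLW} with the square-root weights of \cite{GMZ}. Scaling limits for a fixed number of tries are studied in \cite{BDM}, and the limit of infinitely many proposals in \cite{GHKM}.

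Section \ref{sec:prelim} defines the class of algorithms. Section \ref{sec:small} treats small moves and Section \ref{sec:large} treats arbitrary moves. Section \ref{sec:ex} contains applications and examples showing sharpness, and Section \ref{sec:end} concludes. Three proofs are deferred to the Appendix.

\section{Preliminary results and notation}\label{sec:prelim}

\subsection{Autoregressive algorithms correspond to selected affine maps}

An \emph{autoregressive algorithm with $N$ outcomes} keeps a finite list of vectors, one of which is the state. The others may be momenta, earlier states or rejected proposals. The initial list is an affine function of $x_0$ and of Gaussian noise independent of $x_0$. At iteration $k$ an outcome $s_k\in\{1,\dots,N\}$ is chosen. The list is then replaced by an affine function of itself and of the noise, with coefficients that depend only on $s_1,\dots,s_k$.

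The rule that chooses $s_k$ is unrestricted. It may inspect all of the noise, evaluate $\pi$ and its derivatives anywhere, and use further random variables with any distribution. MH with the proposal \eqref{eq:ar} has $N=2$. So do its variants with $L$ steps, with time-dependent coefficients, or with a Gaussian momentum that evolves linearly and is reversed on rejection. Choosing one of $N$ proposals, or none of them, gives $N+1$ outcomes. The Metropolis-adjusted Langevin algorithm on a non-Gaussian target is not in the class, because its proposal is not affine in $x$.

\begin{definition}
A \emph{selected affine move} for $\pi$ consists of independent vectors $x\sim\pi$ and $\xi\sim\normal(0,I)$, where $\xi$ has any finite dimension, and a random variable $s$ with finitely many values, such that
\begin{equation}\label{eq:move}
 y=G_sx+g_s+B_s\xi
\end{equation}
has distribution $\pi$. For each value of $s$ the coefficients $G_s$, $g_s$ and $B_s$ are deterministic. The dependence of $s$ on $(x,\xi)$ is arbitrary. We write $\Sigma_s=B_sB_s^T$.
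\end{definition}

Let $p_s$ be the probability of the value $s$, let $\ell_s=\log(1/p_s)$, and let $H(s)=\sum_sp_s\ell_s$. Logarithms are natural.

\begin{lemma}\label{lem:alg}
For an autoregressive algorithm with $N$ outcomes, $y=x_n$ has the form \eqref{eq:move} with $x=x_0$ and $s=(s_1,\dots,s_n)$, and $H(s)\le n\log N$. If $x_0\sim\pi$ and $x_n\sim\pi$, this is a selected affine move.
\end{lemma}

\begin{proof}
Collect the Gaussian noise in $\xi$ and compose the affine maps. The record has at most $N^n$ values.
\end{proof}

A random choice that affects the coefficients, such as a random step size, counts as part of the outcome. If it is independent of $(x,\xi)$ and $y\sim\pi$ holds conditionally on it, then we may instead condition on it when applying Theorems \ref{thm:small} and \ref{thm:prod}.

\subsection{Notation}

We write $|\cdot|$, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$ for the Euclidean, operator and Frobenius norms. For a random vector $Z$, let $\rms{Z}=(\E|Z|^2)^{1/2}$ and $\sd(Z)=\rms{Z-\E Z}$. Expectation conditional on a value of $s$ is $\E_s$, and when $s$ has been fixed these norms refer to $\E_s$. The constant $K$ may change from line to line. It never depends on $d$, on $s$ or on the algorithm. The standard normal distribution function is $\Phi$.

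A distribution $\pi$ satisfies \emph{Talagrand's inequality} $T_2(\Lambda)$ if
\[
 W_2(\nu,\pi)^2\le2\Lambda\KL(\nu\,\Vert\,\pi)\qquad\text{for all probability measures }\nu,
\]
where $W_2$ is the quadratic Wasserstein distance and $\KL$ is relative entropy. The standard Gaussian satisfies $T_2(1)$, and $T_2(\Lambda)$ is preserved under products \cite{Tal}. It holds if $-\nabla^2\log\pi\succeq\Lambda^{-1}I$, and more generally under a logarithmic Sobolev inequality. It implies that all moments are finite and that $\operatorname{Var}_\pi F\le\Lambda\E_\pi|\nabla F|^2$, so that $\operatorname{Cov}(\pi)\preceq\Lambda I$ \cite{OV}.

\begin{lemma}\label{lem:couple}
Suppose that $\pi$ satisfies $T_2(\Lambda)$, and condition a selected affine move on a value of $s$. On a larger probability space there are $x'\sim\pi$, $y'\sim\pi$ and $\xi'\sim\normal(0,I)$, with $\xi'$ independent of $(x,x')$, such that
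\[
 \E_s|x-x'|^2\le2\Lambda\ell_s,\qquad \E_s|y-y'|^2\le2\Lambda\ell_s,\qquad \E_s|\xi-\xi'|^2\le2\ell_s.
\]
\end{lemma}

\begin{proof}
The conditional laws of $x$, $y$ and $(x,\xi)$ have densities at most $1/p_s$ with respect to their unconditional laws. Their relative entropies are therefore at most $\ell_s$. Draw $x'$ given $x$, and $y'$ given $y$, from optimal couplings with $\pi$.

Let $\nu_x$ be the law of $\xi$ given $x$ and $s$. The chain rule gives $\E_s\KL(\nu_x\Vert\normal(0,I))\le\ell_s$. Draw $\xi'$ given $(x,\xi)$ from an optimal coupling of $\nu_x$ with $\normal(0,I)$, using independent randomness for the three draws. Then $\xi'$ is standard normal given $(x,x')$, and $T_2(1)$ gives the last bound.
\end{proof}

\section{Small moves}\label{sec:small}

\subsection{A measure of non-Gaussianity}

We translate coordinates so that the target has mean zero.

\begin{assumption}\label{ass}
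The target $\pi\propto\mathrm{e}^{-U}$ has mean zero, and $U$ is twice continuously differentiable. For some $\Lambda\ge1$, $\pi$ satisfies $T_2(\Lambda)$ and
\[
 \Vert\nabla^2U(x)\Vert\le\Lambda,\qquad \Vert\nabla^2U(x)-\nabla^2U(z)\Vert_F\le\Lambda|x-z|\qquad\text{for all }x,z.
\]
\end{assumption}

Let $C$ be the covariance of $\pi$ and define
\[
 \psi(x)=U(x)-\tfrac12x^TC^{-1}x,\qquad J=\E_\pi[\nabla^2\psi].
\]
Thus $\psi$ is the function $\phi_d$ in \eqref{eq:target} when the reference Gaussian has the same mean and covariance as $\pi$.

\begin{lemma}\label{lem:J}
Under Assumption \ref{ass},
\begin{equation}\label{eq:ids}
 \E_\pi[\nabla\psi]=0,\qquad \E_\pi[\nabla\psi\,x^T]=0,\qquad \E_\pi[\nabla\psi\,\nabla\psi^T]=J.
\end{equation}
Moreover $0\preceq J\preceq\Lambda I$, $\Lambda^{-1}I\preceq C\preceq\Lambda I$ and $\Vert\nabla^2\psi\Vert\le2\Lambda$. We have $J=0$ exactly when $\pi$ is Gaussian.
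\end{lemma}

\begin{proof}
Integration by parts gives $\E_\pi[\nabla U]=0$, $\E_\pi[\nabla U\,x^T]=I$ and $\E_\pi[\nabla\psi\,\nabla U^T]=J$. Since $\nabla\psi=\nabla U-C^{-1}x$, these imply \eqref{eq:ids}. Hence $J\succeq0$, which means that $C^{-1}\preceq\E_\pi[\nabla^2U]\preceq\Lambda I$. The other claims follow.
\end{proof}

The first two identities in \eqref{eq:ids} say that no affine drift changes the mean of $\psi$ to first order. Noise with covariance $\Sigma$ raises it by about $\frac12\tr(J\Sigma)$. In equilibrium the decisions must cancel this increase.

\subsection{Expected squared jump size for small moves}

\begin{theorem}\label{thm:small}
Let $\pi$ satisfy Assumption \ref{ass}. Consider a selected affine move with $H(s)\le H$, and suppose that for some $0<\eps\le1$
\begin{equation}\label{eq:small}
\begin{gathered}
 \Vert\Sigma_s\Vert\le\eps\quad\text{and}\quad\Vert G_s-I\Vert^2\le\eps\quad\text{for all }s,\\
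 \E\big[\Vert G_s-I\Vert_F^2+|g_s|^2\big]\le\eps\,(H+\E\tr\Sigma_s).
\end{gathered}
\end{equation}
Then
\begin{equation}\label{eq:t1}
 \E[(y-x)^TJ(y-x)]\le8H+K\sqrt\eps\,(H+\E\tr\Sigma_s).
\end{equation}
If in addition $J\succeq\Lambda^{-1}I$ and $\eps\le\eps_0$, then
\begin{equation}\label{eq:t2}
 \E[(y-x)^TJ(y-x)]\le(8+K\sqrt\eps)\,H.
\end{equation}
The constants $K$ and $\eps_0>0$ depend only on $\Lambda$.
\end{theorem}

\begin{proof}
Fix $s$, omit it from the notation where possible, and take $x'$ and $\xi'$ from Lemma \ref{lem:couple}. Define
\[
 M=G-I,\qquad v=Mx+g,\qquad e=x-x',\qquad\eta=\xi-\xi',
\]
so that $y=x+v+B\xi'+B\eta$. Also define
\[
 j=\tr(J\Sigma),\qquad q=\ell+\tr\Sigma+\eps^{-1}(\Vert M\Vert_F^2+|g|^2).
\]
Since $v=Mx'+g+Me$ and $\Vert\Sigma\Vert_F^2\le\Vert\Sigma\Vert\tr\Sigma$, we have
\begin{equation}\label{eq:sizes}
 \rms{e}+\rms{B\xi'}\le K\sqrt q,\qquad
 \rms{v}+\rms{B\eta}+\Vert M\Vert_F+\Vert\Sigma\Vert_F\le K\sqrt{\eps q}.
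\end{equation}
We estimate the change in $\psi$ as $v$, $B\xi'$ and $B\eta$ are added in turn.

\emph{The drift.} Taylor's theorem gives $\psi(x+v)-\psi(x)\ge\nabla\psi(x)\cdot v-\Lambda|v|^2$, and
\[
 \nabla\psi(x)\cdot v=\nabla\psi(x')\cdot(Mx'+g)+M^T\nabla\psi(x')\cdot e+(\nabla\psi(x)-\nabla\psi(x'))\cdot v.
\]
By \eqref{eq:ids}, the first term has mean zero and $\E_s|M^T\nabla\psi(x')|^2\le\Lambda\Vert M\Vert_F^2$. The last term is at most $2\Lambda|e||v|$ in absolute value. The Cauchy--Schwarz inequality and \eqref{eq:sizes} give
\begin{equation}\label{eq:s1}
 \E_s[\psi(x+v)-\psi(x)]\ge-K\sqrt\eps\,q.
\end{equation}

\emph{The noise.} Let $u=x+v+B\xi'$. As $\xi'$ is independent of $x+v$, the heat equation gives
\[
 \E_s[\psi(u)-\psi(x+v)]=\frac12\int_0^1\E_s\tr\big(\Sigma\,\nabla^2\psi(x+v+\sqrt t\,B\xi')\big)\,\mathrm{d}t.
\]
If the Hessian were evaluated at $x'$, the integrand would equal $j$. By Assumption \ref{ass} the difference is at most $\Lambda\Vert\Sigma\Vert_F\,\E_s|e+v+\sqrt tB\xi'|$. Therefore
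\begin{equation}\label{eq:s2}
 \E_s[\psi(u)-\psi(x+v)]\ge\tfrac12j-K\sqrt\eps\,q.
\end{equation}

\emph{The selection.} We have $\psi(y)-\psi(u)\ge B^T\nabla\psi(u)\cdot\eta-\Lambda|B\eta|^2$. By \eqref{eq:ids} and \eqref{eq:sizes},
\[
 \rms{B^T\nabla\psi(u)}\le\rms{B^T\nabla\psi(x')}+2\Lambda\sqrt\eps\,\rms{u-x'}\le\sqrt j+K\sqrt{\eps q}.
\]
Since $\rms{\eta}\le\sqrt{2\ell}$,
\begin{equation}\label{eq:s3}
 \E_s[\psi(y)-\psi(u)]\ge-\sqrt{2\ell j}-K\sqrt\eps\,q.
\end{equation}

Adding \eqref{eq:s1}--\eqref{eq:s3} and using $\sqrt{2\ell j}\le j/4+2\ell$, we obtain
\[
 \E_s[\psi(y)-\psi(x)]\ge\tfrac14j_s-2\ell_s-K\sqrt\eps\,q_s.
\]
The left side averages to zero over $s$, because $x$ and $y$ both have distribution $\pi$. By \eqref{eq:small}, $\E q_s\le2(H+\E\tr\Sigma_s)$. Hence
\begin{equation}\label{eq:j}
 \E j_s\le8H+K\sqrt\eps\,(H+\E\tr\Sigma_s).
\end{equation}
Since $y-x=B\xi'+(v+B\eta)$, the estimates \eqref{eq:sizes} also give $\E_s[(y-x)^TJ(y-x)]\le j_s+K\sqrt\eps\,q_s$. This proves \eqref{eq:t1}.

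If $J\succeq\Lambda^{-1}I$ then $\tr\Sigma_s\le\Lambda j_s$. For small $\eps$, \eqref{eq:j} then implies $\E\tr\Sigma_s\le KH$, and \eqref{eq:t2} follows.
\end{proof}

By Lemma \ref{lem:alg}, the theorem applies to the displacement $x_n-x_0$ as a whole. It therefore limits the alignment of successive jumps as well as their lengths.

\section{Arbitrary moves}\label{sec:large}

From here on the matrices may be dense, non-symmetric, singular or of large norm. The next lemma shows that large singular values can be discarded at little cost.

\begin{lemma}\label{lem:trunc}
Let $y=Lz+g$ with $L$ and $g$ deterministic. Let $z'$ and $y'$ be centred random vectors with $\operatorname{Cov}(z')=I$ and $\operatorname{Cov}(y')\preceq\Lambda I$, where $\Lambda\ge1$, and suppose that $\rms{z-z'}\le\alpha$ and $\rms{y-y'}\le\alpha$. Then there is an orthogonal projection $\Pi$ such that
\[
 \operatorname{rank}\Pi\le9\alpha^2,\qquad\Vert(I-\Pi)L\Vert\le2\sqrt\Lambda,\qquad\rms{\Pi y}\le4\sqrt\Lambda\,\alpha.
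\]
The vector $Y=(I-\Pi)(Lz'+g)$ satisfies $\rms{Y-y'}\le7\sqrt\Lambda\,\alpha$.
\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $L$ whose singular values exceed $2\sqrt\Lambda$, and let $k$ be their common rank. Then
\[
 2\sqrt\Lambda\,(\sqrt k-\alpha)\le2\sqrt\Lambda\,\sd(\Pi'z)\le\sd(\Pi y)\le\rms{\Pi y}\le\sqrt\Lambda\,(\sqrt k+\alpha).
\]
Thus $\sqrt k\le3\alpha$, and the three bounds follow. For the last claim use $y-Y=\Pi y+(I-\Pi)L(z-z')$.
\end{proof}

\subsection{Convergence from a fixed state}

The following bound does not require the algorithm to preserve $\pi$.

\begin{theorem}\label{thm:mix}
Let $\pi$ satisfy Assumption \ref{ass}. For every autoregressive algorithm with $N$ outcomes, started from a fixed or Gaussian state,
\[
 \Vert\operatorname{Law}(x_n)-\pi\Vert_{\mathrm{TV}}\ge1-N^n\exp\left(-\frac{(\tr J)^2}{Kd}\right),
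\]
where $K$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:alg}, $x_n$ always equals one of at most $N^n$ Gaussian vectors. Its law is therefore dominated by the sum of their laws. It suffices to show, for any possibly degenerate Gaussian $\Gamma=\normal(g,BB^T)$, that the mass $p$ of $\pi\wedge\Gamma$ is at most $\exp(-(\tr J)^2/(Kd))$.

Suppose $p>0$, and put $\ell=\log(1/p)$ and $\nu=(\pi\wedge\Gamma)/p$. Give $\xi$ the density $\frac{\mathrm{d}\nu}{\mathrm{d}\Gamma}(g+B\xi)$ with respect to $\normal(0,I)$, so that $y=g+B\xi\sim\nu$. This density and $\mathrm{d}\nu/\mathrm{d}\pi$ are both at most $1/p$. Talagrand's inequality therefore lets us apply Lemma \ref{lem:trunc} with $z=\xi$, $z'\sim\normal(0,I)$, $y'\sim\pi$ and $\alpha^2=2\Lambda\ell$. We obtain a Gaussian vector $Y$, with covariance $S\preceq4\Lambda I$, such that $\Delta:=\rms{Y-y'}\le K\sqrt\ell$.

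Gaussian integration by parts gives
\[
 \E[(Y-\E Y)\cdot\nabla\psi(Y)]=\E\tr(S\,\nabla^2\psi(Y)).
\]
The left side differs from $\E[y'\cdot\nabla\psi(y')]=0$ by at most $2\Lambda\Delta\sd(Y)+\Delta\sqrt{\tr J}$. The right side differs from $\tr(SJ)$ by at most $\Lambda\Delta\Vert S\Vert_F$. Both errors are at most $K\Delta\sqrt d$, and so is
\[
 |\tr(SJ)-\tr(CJ)|=|\sd(J^{1/2}Y)^2-\sd(J^{1/2}y')^2|.
\]
Hence $\Lambda^{-1}\tr J\le\tr(CJ)\le K\sqrt{\ell d}$, as required.
\end{proof}

\subsection{Expected squared jump size for a product target}

Let $f$ be a non-Gaussian distribution on $\R$ with mean $0$ and variance $1$ that satisfies $T_2(\Lambda)$ for some $\Lambda$. No smoothness is needed here. Call the sign $+1$ \emph{admissible}, and call $-1$ admissible if $f$ is symmetric. A permutation matrix with admissible signs preserves $f^{\otimes d}$ without any decisions, so a bound on jump size has to allow for such matrices.

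We need a one-dimensional lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:1d}
There are a constant $K$ and a smooth function $w$, both depending only on $f$, with the following properties. The function $w$ and each of its derivatives are bounded, $\int w'\,\mathrm{d}f=0$, and $w$ is even if $f$ is symmetric. For every
\[
 T=g+\sum_{j=1}^da_jX_j+\sigma Z,
\]
with real coefficients and independent $X_j\sim f$ and $Z\sim\normal(0,1)$, there are an index $j$ and an admissible sign $\omega$ such that
\[
 \E(T-\omega X_j)^2\le\E w(T)-\E w(X_1)+K\,W_2(\operatorname{Law}(T),f)^2.
\]
\end{lemma}

\begin{theorem}\label{thm:prod}
Let $f$ be as above. For every selected affine move for $\pi=f^{\otimes d}$ there are permutation matrices $P_s$ with admissible signs such that
\[
 \E|y-P_sx|^2\le K\,H(s),
\]
where $K$ depends only on $f$. If every $G_s$ is symmetric positive semidefinite, then we may take $P_s=I$.
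\end{theorem}

\begin{proof}
Let $W(x)=\sum_iw(x_i)$. Fix $s$, take $x'$, $y'$ and $\xi'$ from Lemma \ref{lem:couple}, and put $z=(x,\xi)$, $z'=(x',\xi')$ and $L=[\,G\ \ B\,]$. Lemma \ref{lem:trunc} applies with $\alpha=K\sqrt\ell$. Let $\Pi$ and $Y$ be as in that lemma.

\emph{Finding the permutation.} Each coordinate $Y_i$ has the form in Lemma \ref{lem:1d}, and
\[
 \sum_iW_2(\operatorname{Law}(Y_i),f)^2\le\E_s|Y-y'|^2\le K\ell.
\]
Summing that lemma over $i$ gives a matrix $P^\circ$, with one admissible sign in each row and zeros elsewhere, such that
\[
 \rho:=\E_s|Y-P^\circ x'|^2\le\E_s[W(Y)-W(x')]+K\ell.
\]
Let $m=d-\operatorname{rank}P^\circ$, which is the number of zero columns of $P^\circ$. Projecting $y'-P^\circ x'$ onto the orthogonal complement of the range of $P^\circ$ shows that $\sqrt m\le\sqrt\rho+K\sqrt\ell$. Move $m$ of the nonzero entries, within their rows, to the zero columns to obtain a signed permutation matrix $P$. Then $\E_s|(P-P^\circ)x'|^2=2m$, and so
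\begin{equation}\label{eq:D}
 D:=\E_s|Y-Px'|^2\le12\rho+K\ell\le12\,\E_s[W(Y)-W(x')]+K\ell.
\end{equation}

\emph{Returning to the original variables.} The gradient of $W$ has length of order $\sqrt d$, so a Lipschitz estimate is not enough. Let $F=(I-\Pi)L-[\,P\ \ 0\,]$, so that $\Vert F\Vert\le K$ and $\Vert F\Vert_F^2\le D$. Define
\[
 a=Px',\qquad e=P(x-x'),\qquad\delta=Y-a,\qquad r=\Pi y+F(z-z').
\]
Then $y=a+e+\delta+r$, $\rms{\delta}=\sqrt D$ and $\rms{e}+\rms{r}\le K\sqrt\ell$. As $W$ is invariant under $P$, the difference between $W(y)-W(x)$ and $W(Y)-W(x')$ equals
\[
 \big[W(a+e+\delta+r)-W(a+e+\delta)\big]+\big[W(a+e+\delta)-W(a+e)-W(a+\delta)+W(a)\big].
\]
Since $\Vert\nabla^2W\Vert\le K$, this differs from $\nabla W(a)\cdot r$ by at most $K|r|(|e|+|\delta|+|r|)+K|e||\delta|$.

Now $a\sim\pi$, so the coordinates of $\nabla W(a)$ are independent, bounded and centred. Therefore
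\begin{align*}
 |\E_s[\nabla W(a)\cdot r]|&\le\rms{\Pi\nabla W(a)}\rms{\Pi y}+\rms{F^T\nabla W(a)}\rms{z-z'}\\
 &\le K\big(\sqrt{\operatorname{rank}\Pi}+\Vert F\Vert_F\big)\sqrt\ell\le K(\ell+\sqrt{\ell D}).
\end{align*}
Substituting in \eqref{eq:D}, and absorbing the multiple of $\sqrt{\ell D}$ into $D/2+K\ell$, we find
\[
 D_s\le24\,\E_s[W(y)-W(x)]+K\ell_s.
\]
The function $W$ does not depend on $s$, and $\E W(y)=\E W(x)$. Averaging gives $\E D_s\le KH(s)$. Since $y-Px=\delta+r$, the first claim follows.

\emph{The semidefinite case.} The matrix $S=(I-\Pi)G(I-\Pi)$ is positive semidefinite, and
\[
 \Vert S-P\Vert_F\le\Vert F\Vert_F+\Vert(I-\Pi)G\Pi\Vert_F\le\sqrt D+K\sqrt\ell.
\]
Since $\tr(P^TS)\le\tr S$, we have $\Vert S-I\Vert_F\le\Vert S-P\Vert_F$, and hence $\Vert P-I\Vert_F\le2\Vert S-P\Vert_F$. It follows that
\[
 \rms{(P-I)x}\le\Vert P-I\Vert_F+2\rms{x-x'}\le K\sqrt{D+\ell}.
\]
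Squaring and averaging over $s$ completes the proof.
\end{proof}

In the semidefinite case, an algorithm with $N$ outcomes in equilibrium thus satisfies
\[
 \frac1d\sum_{i=1}^d\operatorname{Corr}[(x_0)_i,(x_n)_i]\ge1-\frac{Kn\log N}{d}\qquad\text{for every }n.
\]
The class of algorithms is invariant under affine changes of coordinates. Theorem \ref{thm:prod} therefore also covers every invertible affine image of a product, with the statement read in the product coordinates.

\section{Examples}\label{sec:ex}

\subsection{SLA, $L$-step methods and momentum}

Theorems \ref{thm:small} and \ref{thm:mix} cover targets of the form \eqref{eq:target} in which $A$ is dense. The proof of the next lemma is in the Appendix.

\begin{lemma}\label{lem:ex}
Let $U(x)=\frac12x^TAx+\sum_i\varphi(x_i)$, where $\Lambda_0^{-1}I\preceq A\preceq\Lambda_0I$. Suppose that $\varphi$ is even, convex and not quadratic, with bounded continuous derivatives of orders two, three and four. Then Assumption \ref{ass} and $J\succeq\Lambda^{-1}I$ hold with $\Lambda$ depending only on $\Lambda_0$ and $\varphi$.
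\end{lemma}

An example is $\varphi=\log\cosh$. On these targets, Theorem \ref{thm:mix} shows that every autoregressive algorithm with $N$ outcomes needs $\Omega(d/\log N)$ iterations to converge from a fixed state.

SLA has $G=I-\frac h2A$, $g=0$ and $\Sigma=hI$. If $k$ steps have been accepted and $kh\Lambda_0\le\frac12$, then $\Vert G_s-I\Vert\le\frac12kh\Lambda_0$ and $\frac12khI\preceq\Sigma_s\preceq khI$. So $n$ iterations of $L$-step SLA satisfy \eqref{eq:small} with $\eps=\Lambda_0^2nLh$, whenever this is small. For small $Lh$, the squared jump per coordinate is then at most $K/d$ under any accept/reject rule that preserves $\pi$. The order $L^{2/3}d^{-1/3}$ found in \cite{NF} thus cannot be extended to these targets, which lie outside the assumptions made there.

Now add a Gaussian momentum. Integrate the Gaussian part of the force by leap-frog steps of length $\sqrt h$, refresh the momentum partially, and reverse it on rejection. For fixed $n$ and $h=\mathcal{O}(1/d)$ we have $g_s=0$ and $\Vert G_s-I\Vert+\Vert\Sigma_s\Vert=\mathcal{O}(1/d)$. Then \eqref{eq:small} holds with $H=n\log2$ and $\eps=\mathcal{O}(1/d)$, and in equilibrium
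\begin{equation}\label{eq:binary}
 \limsup_{d\to\infty}\E[(x_n-x_0)^TJ(x_n-x_0)]\le8n\log2.
\end{equation}
The growth is linear in $n$, whatever the refreshment rate and the acceptance rule.

\subsection{Multiple-try pCN}

Let $\pi=f^{\otimes d}$, with $f$ as in Theorem \ref{thm:prod}, and suppose that $\log f$ has bounded continuous second and third derivatives. Then Assumption \ref{ass} holds uniformly in $d$, and $J=j_fI$ where $j_f=\int(f')^2/f-1>0$.

The pCN proposal from $x$ is $\sqrt{1-h}\,x+\sqrt h\,\xi$, which is reversible for $\normal(0,I)$. Define the weight $\omega(x,y)=\exp\big(\frac12\psi(x)-\frac12\psi(y)\big)$, the square root of the MH ratio. One iteration is as follows.
\begin{enumerate}
\item Draw independent proposals $y_1,\dots,y_N$ from $x$, and select $y_k$ with probability proportional to $\omega(x,y_k)$.
\item Draw independent proposals $x_1^*,\dots,x_{N-1}^*$ from $y_k$, and set $x_N^*=x$.
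\item Set $y=y_k$ with probability $1\wedge\big(\sum_l\omega(x,y_l)\big/\sum_l\omega(y_k,x_l^*)\big)$, and otherwise set $y=x$.
\end{enumerate}
This is a multiple-try Metropolis kernel, so it is reversible for $\pi$ \cite{LLW}. The points $x_l^*$ affect only the decision. The iteration has $N+1$ outcomes and satisfies \eqref{eq:small} with $\eps=h$.

\begin{theorem}\label{thm:mtm}
Fix $N$ and $\sigma>0$, and let $h=\sigma^2/(j_fd)$. In equilibrium the acceptance rate has a limit $a_N(\sigma)$ as $d\to\infty$, and
\[
 \E[(y-x)^TJ(y-x)]\to\sigma^2a_N(\sigma).
\]
We have $a_1(\sigma)=2\Phi(-\sigma/2)$, and for every $0<\theta<1$,
\[
 a_N\big(\theta\sqrt{8\log N}\big)\to1\qquad\text{as }N\to\infty.
\]
Consequently the constant $8$ in Theorem \ref{thm:small} cannot be reduced for any such $f$.
\end{theorem}

The proof is in the Appendix.

For $N=1$ the algorithm is pCN. The function $2\sigma^2\Phi(-\sigma/2)$ is the one familiar from RWM \cite{RGG}, and its maximum is about $1.326$, at acceptance rate $0.234$. Increments proposed at different iterations are asymptotically orthogonal, because $h\,\xi\cdot\tilde\xi\to0$ in $L^2$ for independent standard normal vectors $\xi$ and $\tilde\xi$. So for tuned pCN and fixed $n$, the left side of \eqref{eq:binary} is about $1.326n$.

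The bound \eqref{eq:binary} holds for every algorithm with two outcomes that is in equilibrium and satisfies \eqref{eq:small} with $H=n\log2$ and $\eps\to0$. Among these algorithms, the largest possible gain over pCN is at most
\[
 \frac{8\log2}{1.325}<4.2.
\]

\subsection{Coordinatewise rejection sampling}

The orders in Section \ref{sec:large} are attained when the density of $f$ is at most $R$ times a Gaussian density. At each iteration, propose a value from that Gaussian for the first coordinate not yet replaced, and accept it by the rejection sampling rule. Each trial succeeds with probability $1/R$, and the accepted values are independent draws from $f$.

The matrices $G_s$ are diagonal projections. In equilibrium $\E|x_n-x_0|^2=2n/R$ for $n\le d$, which matches Theorem \ref{thm:prod}. From any starting state, all coordinates have been replaced after $\lceil2Rd\rceil$ iterations with probability tending to one, which matches Theorem \ref{thm:mix}.

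\subsection{Why the sharp bound needs small moves}

The second line of \eqref{eq:small} cannot be dropped. Take a product of copies of the density proportional to $\exp(-\frac12|z|^2-\sqrt{1+|z|^2})$ on $\R^2$. Here $J$ is a positive multiple of $I$. Rotating every pair of coordinates through the angle $\sqrt\eps$ preserves the target and satisfies the first line of \eqref{eq:small}, yet it moves the state with $H(s)=0$.

Nor can large moves be allowed. Take $f(t)\propto\exp(-t^2/2-\cos kt)$, and update one coordinate by MH with an independent $\normal(0,1)$ proposal. The acceptance probability is at least $\mathrm{e}^{-2}$, so $\E|y-x|^2\ge\mathrm{e}^{-2}$, while $H(s)\le\log2$. The matrix $J$ grows like $k^2I$. Thus for large moves no universal constant can take the place of $8$.

\section{Concluding remarks}\label{sec:end}

An AR(1) process can sample a Gaussian with no decisions at all, and the theory in \cite{NF} describes targets that are close to this case. When $J$ is uniformly positive definite, progress has to be paid for with decisions. For small moves the best rate is $8$ units of squared distance, in the metric $J$, per unit of entropy. On product targets a reversible algorithm with no memory already approaches this rate.

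Our bounds count decisions and not arithmetic. A sweep of single-coordinate updates makes $d$ decisions, and for a sparse target it may cost no more than one global update. The bounds also concern the whole state, so they do not prevent one chosen statistic from decorrelating faster. For the design of algorithms on these targets they leave two options: make many cheap decisions, or let the proposal depend nonlinearly on the state, as with the local Gaussian approximations suggested in \cite{NF}.

We have not found the best constant in Theorem \ref{thm:prod}. We have also not extended that theorem to correlated targets, where one would have to allow for all approximate linear symmetries of $\pi$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:1d}}

Let $X\sim f$, and let $\chi$ be its characteristic function.

\emph{Choice of $w$.} We claim that some finite real combination $w$ of sines and cosines satisfies
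\begin{equation}\label{eq:w}
 \E w'(X)=0,\qquad\E[Xw'(X)]=0,\qquad\E w''(X)=4.
\end{equation}
Otherwise the third linear functional would be a combination of the first two, with coefficients $\alpha$ and $\beta$ say. Applying this relation to $\mathrm{e}^{\mathrm{i}tx}$ gives $-t\chi(t)=\mathrm{i}\alpha\chi(t)+\beta\chi'(t)$ for $t\ne0$. Letting $t\to0$ shows that $\alpha=0$. Then $\beta\ne0$ and $\chi(t)=\exp(-t^2/(2\beta))$, although $f$ is not Gaussian. This proves the claim. If $f$ is symmetric, the even part of $w$ also satisfies \eqref{eq:w}, and we use it instead.

\emph{One coefficient dominates.} Relabel so that $|a_1|=\max_j|a_j|$, and put
\[
 R=\sum_{j\ge2}a_jX_j+\sigma Z,\qquad v=\E R^2,\qquad\Delta=W_2(\operatorname{Law}(T),f).
\]
Note that $|g|\le\Delta$ and $|\sd(T)-1|\le\Delta$. We show that $|a_1|\to1$ along any sequence of such variables $T$, with $d$ allowed to vary, for which $\Delta\to0$.

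We use the Fourier distance
\[
 c_3=\sup_{t\ne0}|t|^{-3}\,|\chi(t)-\mathrm{e}^{-t^2/2}|,
\]
as in \cite{GJT}. It is finite because $f$ has a third moment, and positive because $f$ is not Gaussian. Suppose that along a subsequence the numbers $\tilde a_j=a_j/\sd(T)$ all satisfy $|\tilde a_j|\le\theta<1$. The characteristic function of $(T-g)/\sd(T)$ then differs from $\mathrm{e}^{-t^2/2}$ by at most
\[
 \sum_j|\chi(\tilde a_jt)-\mathrm{e}^{-\tilde a_j^2t^2/2}|\le c_3|t|^3\sum_j|\tilde a_j|^3\le\theta c_3|t|^3.
\]
It converges to $\chi(t)$, so $c_3\le\theta c_3$, a contradiction.

Hence $|a_1|\to1$, $v\to0$ and $T-\operatorname{sign}(a_1)X_1\to0$ in $L^2$. In particular, $a_1$ can be negative infinitely often only if $f$ is symmetric. So for each $v_0\in(0,1)$ there is a $\Delta_0\in(0,1)$, independent of $d$, such that $\Delta\le\Delta_0$ implies that $v\le v_0$ and that $a_1$ has an admissible sign.

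\emph{The case $\Delta\le\Delta_0$.} Changing the sign of $X_1$ if necessary, assume that $a_1>0$. Write $T=X_1+u+R$ with $u=g+(a_1-1)X_1$. Since $a_1^2+v=\sd(T)^2$, we have $|a_1-1|\le v+3\Delta$, so $\E u^2\le K(v^2+\Delta^2)$. Also $\E R^4\le Kv^2$ and $\E u^4\le K(\E u^2)^2$. The variable $R$ is centred and independent of $X_1$. Taylor's theorem and \eqref{eq:w} therefore give
\[
 \E w(T)-\E w(X_1)\ge2v-K\E u^2-K\E|u+R|^3\ge2v-K(v^{3/2}+\Delta^2).
\]
On the other hand, $\E(T-X_1)^2=v+\E u^2\le v+K(v^{3/2}+\Delta^2)$. These constants do not depend on $v_0$, so the lemma holds in this case once $v_0$ is small enough.

\emph{The case $\Delta>\Delta_0$.} Here $\E(T-X_1)^2\le(2+\Delta)^2$ and $w$ is bounded, so the inequality holds after increasing $K$. \qed

\subsection{Proof of Lemma \ref{lem:ex}}

The function $U$ is even, and $\Lambda_0^{-1}I\preceq\nabla^2U\preceq\Lambda_1I$ with $\Lambda_1=\Lambda_0+\sup\varphi''$. The non-constant part of its Hessian is the diagonal matrix with entries $\varphi''(x_i)$. This gives Assumption \ref{ass}.

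The marginal density $p_i$ of $x_i$ is even and log-concave with variance at most $\Lambda_0$, so $p_i(0)\ge1/K$. Integrate the inequality
\[
 \tfrac12\big(\mathrm{e}^{-U(z+te_i)}+\mathrm{e}^{-U(z-te_i)}\big)\ge\mathrm{e}^{-U(z)-\Lambda_1t^2/2}
\]
over the hyperplane $z_i=0$ to obtain $p_i(t)\ge p_i(0)\mathrm{e}^{-\Lambda_1t^2/2}$. As $\varphi''$ is not constant, it follows that $\operatorname{Var}_\pi\varphi''(x_i)\ge1/K$.

Given a unit vector $v$, define
\[
 Z_i(x_i)=v_i\big(\varphi''(x_i)-\E_\pi\varphi''(x_i)\big),\qquad T=Z\cdot\nabla U-\operatorname{div}Z.
\]
Integration by parts and $\E_\pi Z=0$ give $\E_\pi T=0$ and
\[
 \E_\pi[T\,(v\cdot\nabla\psi)]=\E_\pi[Z^T\nabla^2\psi\,v]=\sum_iv_i^2\operatorname{Var}_\pi\varphi''(x_i)\ge1/K.
\]
Moreover $\partial_iT=(\nabla^2U\,Z)_i+Z_i'\,\partial_iU-Z_i''$ and $\E_\pi(\partial_iU)^2\le\Lambda_1$, so $\E_\pi|\nabla T|^2\le K$. The Poincar\'e inequality gives $\E_\pi T^2\le K$. By the Cauchy--Schwarz inequality, $v^TJv=\E_\pi(v\cdot\nabla\psi)^2\ge1/K$. \qed

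\subsection{Proof of Theorem \ref{thm:mtm}}

\emph{The limit $d\to\infty$.} Write $\psi(x)=\sum_i\psi_1(x_i)$. Call a random point $z$ \emph{typical} if the averages over $i$ of $\psi_1'(z_i)^2$, $\psi_1''(z_i)$, $z_i\psi_1'(z_i)$ and $z_i^2$ tend in probability to $j_f$, $j_f$, $0$ and $1$ respectively. The point $x$ is typical by \eqref{eq:ids} and the law of large numbers. Each $y_k$ is also typical, because $|y_k-x|^2\to\sigma^2/j_f$ in $L^1$ and both $\psi_1'$ and $\psi_1''$ are Lipschitz.

For a proposal from a typical point $z$, Taylor's theorem gives
\[
 \psi(\sqrt{1-h}\,z+\sqrt h\,\xi)-\psi(z)=\sqrt h\,\nabla\psi(z)\cdot\xi+\frac h2\sum_i\psi_1''(z_i)\xi_i^2+\mathrm{o}_P(1).
\]
Given $z$, the law of this difference converges in probability to $\normal(\sigma^2/2,\sigma^2)$.

Generate the points $x_1^*,\dots,x^*_{N-1}$ for every $k$ in advance. Condition first on $(x,y_1,\dots,y_N)$ and then on $x$. This shows that the weights $\omega(x,y_k)$, together with $\omega(y_k,x_l^*)$ for $l<N$, converge jointly to independent copies of a variable $\omega$ with $\log\omega\sim\normal(-\sigma^2/4,\sigma^2/4)$. Also $\omega(y_k,x)=1/\omega(x,y_k)$. The probability of acceptance is a bounded continuous function of the weights, so the acceptance rate tends to
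\[
 a_N(\sigma)=\E\sum_{k=1}^N\frac{\omega_k}{S}\left(1\wedge\frac{S}{S^*+1/\omega_k}\right).
\]
Here $S=\omega_1+\dots+\omega_N$, and $S^*$ is an independent sum of $N-1$ copies of $\omega$. The $L^1$ convergence of each $|y_k-x|^2$ gives the limit of the jump size. For $N=1$ we get $\E[1\wedge\omega^2]=2\Phi(-\sigma/2)$.

\emph{The limit $N\to\infty$.} Let $\sigma^2=8\theta^2\log N$. Then $\mu:=\E\omega=N^{-\theta^2}$ and $\E(\omega/\mu)^p=N^{p(p-1)\theta^2}$. Choose $p\in(1,2]$ with $p\theta^2<1$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_kX_k|^p\le2\sum_k\E|X_k|^p$ for independent centred variables. It gives
\[
 \E\left|\frac{S}{N\mu}-1\right|^p\le4N^{(p-1)(p\theta^2-1)}\to0.
\]
So $S/(N\mu)\to1$ in probability, and likewise $S^*/(N\mu)\to1$.

It remains to control the reciprocal of the selected weight. Let $\tau=(N\mu)^{-1/2}$. Given the weights, the selected one is below $\tau$ with probability $S^{-1}\sum_k\omega_k\mathbf{1}\{\omega_k<\tau\}$. Under the law tilted by $\omega/\mu$ we have $\log\omega\sim\normal(0,\sigma^2/4)$. Therefore
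\[
 \frac1{N\mu}\,\E\sum_k\omega_k\mathbf{1}\{\omega_k<\tau\}=\Phi\left(-\frac{(1-\theta^2)\log N}{\sigma}\right)\to0.
\]
With probability tending to one, the selected weight thus satisfies $1/\omega_k\le\sqrt{N\mu}=\mathrm{o}(N\mu)$. Hence $a_N(\sigma)\to1$.

Finally, $H(s)\le\log(N+1)$ and $\sigma^2a_N(\sigma)/\log(N+1)\to8\theta^2$. Since $\theta<1$ is arbitrary and $\eps=h\to0$ as $d\to\infty$, no constant smaller than $8$ is possible in \eqref{eq:t2}. \qed

\begin{thebibliography}{99}

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{BDM} M.~B\'edard, R.~Douc and E.~Moulines. Scaling analysis of multiple-try MCMC methods. \emph{Stochastic Process. Appl.} 122, 2012.

\bibitem{BRS} A.~Beskos, G.~Roberts and A.~Stuart. Optimal scalings for local Metropolis--Hastings chains on nonproduct targets in high dimensions. \emph{Ann. Appl. Probab.} 19, 2009.

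\bibitem{BR} N.~Bou-Rabee. Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.

\bibitem{BJ} A.~Brown and G.~L.~Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955, 2022.

\bibitem{CPS} S.~Caracciolo, A.~Pelissetto and A.~D.~Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.} 72, 1994.

\bibitem{CLP} F.~Chen, L.~Lov\'asz and I.~Pak. Lifting Markov chains to speed up mixing. \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem{CRSW} S.~L.~Cotter, G.~O.~Roberts, A.~M.~Stuart and D.~White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.} 28, 2013.

\bibitem{DHN} P.~Diaconis, S.~Holmes and R.~M.~Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 2000.

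\bibitem{FP} C.~Fox and A.~Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. \emph{Bernoulli} 23, 2017.

\bibitem{GMZ} P.~Gagnon, F.~Maire and G.~Zanella. Improving multiple-try Metropolis with local balancing. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{GHKM} N.~E.~Glatt-Holtz, A.~J.~Holbrook, J.~A.~Krometis and C.~F.~Mondaini. Mad props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899, 2026.

\bibitem{GJT} T.~Goudon, S.~Junca and G.~Toscani. Fourier-based distances and Berry--Esseen like inequalities for smooth densities. \emph{Monatsh. Math.} 135, 2002.

\bibitem{Hor} A.~M.~Horowitz. A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B} 268, 1991.

\bibitem{KLR} A.~M.~Kagan, Yu.~V.~Linnik and C.~R.~Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

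\bibitem{KS} K.~Kamatani and X.~Song. Non-reversible guided Metropolis kernel. \emph{J. Appl. Probab.} 60, 2023.

\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

\bibitem{LLW} J.~S.~Liu, F.~Liang and W.~H.~Wong. The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.} 95, 2000.

\bibitem{Neal} R.~M.~Neal. Non-reversibly updating a uniform $[0,1]$ value for Metropolis accept/reject decisions. arXiv:2001.11950, 2020.

\bibitem{NF15} R.~A.~Norton and C.~Fox. Efficiency and computability of MCMC with Langevin, Hamiltonian, and other matrix-splitting proposals. arXiv:1501.03150, 2015.

\bibitem{NF} R.~A.~Norton and C.~Fox. Metropolis-Hastings algorithms with autoregressive proposals, and a few examples. arXiv:1605.05441, 2016.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

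\bibitem{PZ} F.~Pozza and G.~Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.

\bibitem{RGG} G.~O.~Roberts, A.~Gelman and W.~R.~Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 1997.

\bibitem{RZ} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{SU} T.~Sagawa and M.~Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. \emph{Phys. Rev. Lett.} 104, 2010.

\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\end{thebibliography}
\end{document}
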